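# Do Overlapping Receptive Fields Destroy Noise Stability? Monotone Networks of Depth Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Benjamini, Kalai and Schramm conjectured in 1999 that monotone threshold circuits of constant depth are stable under noise at a rate inverse polylogarithmic in their size. At depth two this follows from Peres's theorem when the hidden gates read disjoint sets of inputs. When the sets overlap, the known bounds lose a polynomial factor in the width or the dimension. We prove polylogarithmic stability for every monotone depth-two circuit with unweighted hidden gates, with arbitrary overlaps and arbitrary nonnegative output weights. For Gaussian inputs we prove it for arbitrary nonnegative weights in both layers. Both results allow any nondecreasing activations. Consequently these networks are agnostically learnable in time $n^{\mathrm{poly}(\log K,\,1/\varepsilon)}$, where $n$ is the dimension and $K$ the width. For polynomial width, the best previous bound was exponential in $\sqrt n$.

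## 1 Introduction

Weighted majorities are noise stable. Flipping each input bit with probability $\delta$ changes the vote with probability $O(\sqrt\delta)$, whatever the weights [Peres, 2004]. Noise stability gives low-degree polynomial approximations, and hence learning algorithms that tolerate arbitrary label noise [Klivans et al., 2004; Kalai et al., 2008].

One hidden layer can destroy this property, since a depth-two threshold circuit computes parity. That construction relies on cancellation between hidden units. Benjamini et al. [1999] conjectured that without negative weights, a threshold circuit of constant depth and size $M$ tolerates noise at rate $1/\mathrm{polylog}\,M$; see also Kalai [2018].

To our knowledge, the conjecture has been open even for a majority of unweighted majorities. If the hidden units have disjoint receptive fields, their outputs are independent, and Peres's theorem can be applied twice. If the fields overlap, as in a convolutional layer, the available bounds are $O(K\sqrt\delta)$ for $K$ units and $O(\delta\sqrt n)$ for $n$ inputs. We therefore ask *whether overlap alone can make a monotone two-layer network sensitive to noise.*

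**Contributions.** We show that overlap costs only a polylogarithmic factor.

1. On the Boolean cube, monotone networks with $K$ unweighted hidden units have noise sensitivity at most $\varepsilon$ at noise rate $\mathrm{poly}(\varepsilon/\log K)$ (Theorem 4.3). This settles the polylogarithmic form of the conjecture for depth-two majority circuits. The output gate may also read monotone functions computed by constant-depth AND/OR circuits (Corollary 4.4).
2. For Gaussian inputs, the conclusion holds for all hidden weight vectors with nonnegative pairwise inner products (Theorem 4.5). This covers every monotone depth-two threshold circuit on Gaussian inputs.
3. Both classes are agnostically learnable in quasipolynomial time (Corollary 5.1).

**Technical novelty.** The preactivation of the output gate may be heavy-tailed, and it need not satisfy a central limit theorem. We use neither its variance nor its limiting law. We show that if it lies in a short interval with noticeable probability, then a weighted norm of the hidden units is small. The units that escape this bound all correlate with one direction, so a single small upward shift of the input dominates their noise.

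**Scope of analysis.** We do not prove the full conjecture. On the cube, hidden threshold gates of large fan-in must be unweighted, so repeated wires into such gates are not covered. General circuits of depth three or more are not covered either. Our logarithmic exponents are larger than the conjectured value, which is $1$ at depth two.

## 2 Related Work

**Functions of halfspaces.** Klivans et al. [2004] bound the noise sensitivity of any function of $K$ halfspaces by $O(K\sqrt\delta)$. They obtain a logarithmic dependence on $K$ for intersections and majorities of halfspaces on disjoint variables. For intersections, disjointness was removed by Nazarov in Gaussian space [see Klivans et al., 2008] and by Kane [2014] on the cube. Qin et al. [2026] give upper and lower bounds for thresholds of arbitrary halfspaces, a class that contains parity. We remove disjointness for majorities under a monotonicity assumption.

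**Learning monotone functions and circuits.** Monotone functions are learnable to constant accuracy in time $2^{\tilde O(\sqrt n)}$ [Bshouty and Tamon, 1996]. Monotonicity alone does not give polylogarithmic stability, as recursive majority shows [Mossel and O'Donnell, 2003]. Jackson et al. [2002] learn majorities of $\mathsf{AC}^0$ circuits in quasipolynomial time from noiseless labels. Their model has no large hidden majority gates. Sensitivity bounds for low-degree polynomial threshold functions also do not cover such gates.

**Techniques.** Applying Bessel's inequality to the influences of a monotone function is classical. We combine it with the monotonicity theorem of Efron [1965]. The planting computation in Appendix B is of the kind used in second-moment proofs of the spread lemma [Mossel et al., 2022].

## 3 Preliminaries and Notations

The letters $c,C$ denote positive absolute constants that may change between occurrences. *Monotone* means coordinatewise nondecreasing. On $\{0,1\}^n$, let $y^{i\to b}$ be $y$ with coordinate $i$ set to $b$, and let $D_iu(y)=u(y^{i\to1})-u(y^{i\to0})$.

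**Architectures.** A network is a classifier $F=\mathbf 1\{f>0\}$. On the cube we take
$$f(x)=\sum_{k=1}^K\phi_k(L_k(x))+\sum_j g_j(x),\qquad L_k(x)=\sum_{i\in S_k}x_i. \tag{1}$$
The receptive fields $S_k\subseteq[n]$ are arbitrary, and $n_k=|S_k|$. Each $\phi_k:\mathbb R\to\mathbb R$ is nondecreasing and absorbs the biases and output weight. The second sum has any finite number of terms. Each $g_j$ is a real-valued monotone function computed by a decision tree of depth at most $r$. For example, $g_j$ may be any monotone unit that reads at most $r$ inputs. We assume $K,r\ge1$.

In Gaussian space we take, again with nondecreasing $\phi_k$,
$$f(x)=\sum_{k=1}^K\phi_k(\langle w_k,x\rangle),\qquad \|w_k\|=1,\qquad \langle w_k,w_l\rangle\ge0\ \text{ for all }k,l. \tag{2}$$

**Noise.** On the cube, $\nu_{z,s}$ is the law of $z$ with each bit flipped independently with probability $s<1/2$. In Gaussian space, $\nu_{z,s}=N(\sqrt{1-s}\,z,sI)$. The noise sensitivity is
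$$\mathrm{NS}_\delta(F)=\mathbb P(F(x)\ne F(x')).$$
On the cube, $x$ is uniform and $x'\sim\nu_{x,\delta}$. In Gaussian space, $x$ and $x'$ are standard with coordinatewise correlation $1-\delta$.

**Definition 3.1 (Local margin).** For a fixed $\eta\in(0,1)$, set
$$\lambda_s(z)=\min\{\lambda\ge0:\ \nu_{z,s}(|f|\le\lambda)\ge\eta\}.$$

## 4 Main Results

Two extreme systems of receptive fields show the mechanisms involved.

**(A)** Suppose $K$ balanced majority units read disjoint fields. Noise flips about $K\sqrt\delta$ of them. The changes mostly cancel, leaving $\sqrt K\delta^{1/4}$, while the typical margin is $\sqrt K$.

**(B)** Suppose all units read the same field, with different thresholds. Now the changes do not cancel. However, a slight upward bias of the input raises every unit's count by more than the noise does.

We split a general network into *slow* units, which behave as in (A), and *fast* units, which behave as in (B). The split depends on the input.

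### 4.1 From the local margin to an overlap-weighted norm

The local margin is a lower bound for the actual margin at most points.

**Lemma 4.1.** In either space, let $z$ have the base distribution and let $x\sim\nu_{z,q}$, where $q\le s$. Then $\mathbb P(|f(x)|<\lambda_s(z))\le2\eta$.

It also limits the total contribution of the hidden units.

**Proposition 4.2.** Let $f$ be monotone on the cube, $y\sim\nu_{z,s}$ and $\lambda\ge0$. Let $E_i$ be the event that $f(y^{i\to0})\ge-\lambda$ and $f(y^{i\to1})\le\lambda$. Then
$$\sum_i\big(\mathbb E[D_if(y)\,\mathbf 1_{E_i}]\big)^2\le 2\lambda^2/s. \tag{3}$$

Both proofs are in Appendix A. Every unit contributes a nonnegative term to $D_if$, so (3) remains true for any subfamily of units. Expanding the square counts pairs of units in proportion to their overlap. The same quantity will control their noise.

### 4.2 When overlap preserves stability

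Throughout, $0<\varepsilon\le1/2$.

**Theorem 4.3 (Boolean inputs).** Every network of the form (1) satisfies $\mathrm{NS}_\delta(F)\le\varepsilon$ whenever
$$\delta\le c\,\min\left\{\frac{\varepsilon^5}{r^2},\ \frac{\varepsilon^{13}}{\log^{14}(K/\varepsilon)}\right\}.$$

The bound does not depend on the dimension, the activations, the output weights or the overlaps. Appendix B treats the decision trees, and Appendix C completes the proof.

**Corollary 4.4.** Consider a circuit of size $M$ whose output is a threshold gate with nonnegative weights. Suppose each input to that gate is either a gate $\mathbf 1\{\sum_{i\in S}x_i\ge m\}$ or a monotone function computed by an AND/OR/NOT subcircuit of depth at most $d$. Then $\mathrm{NS}_\delta\le\varepsilon$ whenever
$$\delta\le\varepsilon^{13}\big/\big(C\log(M/\varepsilon)\big)^{d+14}.$$

**Theorem 4.5 (Gaussian inputs).** Every network of the form (2) satisfies $\mathrm{NS}_\delta(F)\le\varepsilon$ whenever
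$$\delta\le c\,\varepsilon^6/\log^3(K/\varepsilon).$$

Theorem 4.5 is proved in Appendix D and Corollary 4.4 in Appendix E.

### 4.3 When stability fails

Standard examples show that the logarithm and the sign conditions are needed.

Let $F$ be the OR of $K=2^w$ disjoint ANDs of $w$ bits. Then
$$\mathrm{NS}_\delta(F)=2\Big[\big(1-\tfrac1K\big)^K-\big(1-\tfrac{2-(1-\delta)^w}{K}\big)^K\Big].$$
At $\delta=1/\log_2K$ this tends to $2(e^{-1}-e^{-2+1/e})>0$. So the tolerable noise rate is $(\log K)^{-\Theta(1)}$ in the worst case.

With $L=\sum_ix_i$, the function $L-2\lfloor L/2\rfloor$ is parity. One decreasing activation therefore breaks Theorem 4.3. Similarly, $\lfloor x_1/a\rfloor-2\lfloor x_1/(2a)\rfloor$ has the form (2), except that $w_2=-w_1$. Its Gaussian noise sensitivity tends to $1/2$ as $a\to0$.

## 5 Agnostic Learning of Monotone Networks

In agnostic learning the labels are arbitrary, and $\mathrm{opt}$ denotes the smallest error attained in the class.

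**Corollary 5.1.** Under the uniform distribution, class (1) can be learned to error $\mathrm{opt}+\varepsilon$ from random examples in time $n^{\mathrm{poly}(r,\,\log K,\,1/\varepsilon)}$. Under the standard Gaussian distribution, class (2) can be learned to the same error in time $n^{\mathrm{poly}(\log K,\,1/\varepsilon)}$.

The proof is in Appendix E. The learner need not know the receptive fields or the activations. For $K$ hidden threshold gates and constant $\varepsilon$, the earlier bounds were $n^{O(K^2)}$ and $2^{\tilde O(\sqrt n)}$.

Statistical query algorithms cannot achieve polynomial time on the cube. Class (1) contains every monotone function of $\log_2K$ variables, and agnostically learning monotone juntas has superpolynomial statistical query complexity [Dachman-Soled et al., 2015].

## 6 Discussion

In the networks studied here, overlap between receptive fields affects the tolerable noise rate only polylogarithmically. Units that move together also produce a large margin, because nothing can cancel them.

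The next case of the conjecture is that of large weighted hidden gates on the cube. Our proof uses two properties of a unit's preactivation: a local limit theorem, and monotonicity of the input law conditioned on its value. Both hold for counts and for the Gaussian projections in (2). Both can fail for weighted sums of bits.

## Appendix A. Basic Facts and Proofs for Section 4.1

We use three facts about a vector $y$ of independent bits.

**(F1)** If $y\sim\nu_{z,s}$, then $\mathrm{Cov}(u(y),y_i)=s(1-s)\,\mathbb ED_iu$. By Bessel's inequality, $\sum_i(\mathbb ED_iu)^2\le2\,\mathrm{Var}(u)/s$.

**(F2)** If $u$ is monotone, then $\mathbb E[u(y)\mid\sum_{i\in S}y_i=m]$ is nondecreasing in $m$ [Efron, 1965].

**(F3)** If a sum $L$ of independent bits has mean $\mu$ and variance $V>0$, then
$$\sup_m\Big|\sqrt V\,\mathbb P(L=m)-\tfrac1{\sqrt{2\pi}}e^{-(m-\mu)^2/(2V)}\Big|\le C/\sqrt V.$$
This is Platonov's local limit theorem [see Pitman, 1997]. In particular, $\mathbb P(L=m)\le C/\sqrt V$.

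**Proof of Lemma 4.1.** Let $y\sim\nu_{z,s}$ be independent of $x$ given $z$. Let $\rho_1\ge\rho_2$ be the coordinatewise correlations of $(x,z)$ and $(z,y)$. Insert a point $w$ so that $x\to z\to w\to y$ is a Markov chain of noise steps with correlations
$$\rho_1,\qquad\sqrt{\rho_2/\rho_1},\qquad\sqrt{\rho_1\rho_2}.$$
Given $w$, the points $x$ and $y$ are independent and identically distributed.

Let $U$ be the conditional distribution function of $|f(y)|$ given $w$, evaluated at $|f(x)|$. Then $\mathbb P(U\le u)\le u$ for all $u\ge0$. Hence $\mathbb E[U\mathbf 1_B]\ge\mathbb P(B)^2/2$ for every event $B$.

Take $B=\{|f(x)|<\lambda_s(z)\}$. On $B$,
$$\mathbb E[U\mid x,z]=\nu_{z,s}\big(|f|\le|f(x)|\big)<\eta.$$
Thus $\mathbb P(B)^2/2\le\eta\,\mathbb P(B)$. ∎

**Proof of Proposition 4.2.** Let $\tilde f$ be $f$ clipped to $[-\lambda,\lambda]$. Then $D_i\tilde f\ge D_if\cdot\mathbf 1_{E_i}\ge0$ and $\mathrm{Var}(\tilde f)\le\lambda^2$. Apply (F1). ∎

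**Lemma A.1.** Let $L$ be square integrable and let $h$ be bounded and nondecreasing. Then, whenever the denominators are positive,
$$h(m)-\mathbb Eh(L)\le\frac{\mathrm{Cov}(h(L),L)}{\mathbb E(L-m)_+},\qquad \mathbb Eh(L)-h(m)\le\frac{\mathrm{Cov}(h(L),L)}{\mathbb E(m-L)_+}.$$

*Proof.* For an independent copy $\bar L$, the covariance equals $\mathbb E[(h(\bar L)-h(L))(\bar L-L)\mathbf 1\{\bar L>L\}]$. Restricting to $L\le m<\bar L$ gives the lower bound $\mathbb E(h(m)-h(L))_+\cdot\mathbb E(\bar L-m)_+$. The second inequality is symmetric. ∎

From now on $\eta$ is smaller than a suitable absolute constant.

## Appendix B. Units Computed by Shallow Decision Trees

**Proposition B.1.** Let $g=\sum_jg_j$ be a sum of monotone functions of decision-tree depth at most $r$, and suppose $f-g$ is monotone. Let $\delta\le\eta^5/(9r^2)$, let $x$ be uniform, and let $x'\sim\nu_{x,\delta}$. Then
$$\mathbb P\big(|g(x)-g(x')|>|f(x')|/3\big)\le C\eta.$$

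*Proof.* Put $t=3r$ and $s=\eta/(8t)$. Choose $q\le\delta$ with $2q(1-q)=\delta$. Then $q\le\eta^5/t^2$ and $\sqrt q\le s$. Generate the pair by drawing $z$ uniformly and then drawing $x,x'$ independently from $\nu_{z,q}$.

Fix $z$ and write $\lambda=\lambda_s(z)$. Identify a point with the set of coordinates where it differs from $z$. Then $x,x'$ are independent random sets $Z,Z'$ of density $q$. Let $Y$ be an independent random set of density $s$.

**Step 1: the noise contains no influential small set.** Call a set $T$ with $|T|\le t$ *bad* if
$$\mathbb P(f(Y\cup T)>\lambda)>\mathbb P(f(Y)>\lambda)+\eta/8,$$
or if the same inequality holds for the event $\{f<-\lambda\}$. Call a set *good* if it has no bad subset.

Let $T(Z)$ be a bad subset of $Z$ of the first kind if one exists, and $\emptyset$ otherwise. The law of $Y\cup T(Z)$ has density $\mathbb E_Z[s^{-|T(Z)|}\mathbf 1\{T(Z)\subseteq Y\}]$ with respect to the law of $Y$. The second moment of this density is
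$$\mathbb E\,s^{-|T(Z)\cap T(Z')|}\le\mathbb E\,s^{-|T(Z)\cap Z'|}\le(1+q/s)^t\le e^{8\eta^4}.$$
So the two laws are within total variation distance $C\eta^2$. Their probabilities of $\{f>\lambda\}$ differ by at least $\frac\eta8\,\mathbb P(T(Z)\neq\emptyset)$. The second kind of bad set is treated identically. Therefore
$$\mathbb P(Z\text{ is not good})\le C\eta. \tag{4}$$

**Step 2: good sets have small total weight.** Each $D_ig_j$ is nonnegative and has a decision tree of depth at most $2r$ that does not query $i$. Pooling the leaves over $j$ gives
$$D_ig(Y)=\sum_{(U,V,a)\in\mathcal L_i}a\,\mathbf 1\{U\subseteq Y,\ V\cap Y=\emptyset\}, \tag{5}$$
where $a\ge0$, the sets $U,V,\{i\}$ are disjoint, and $|U|+|V|\le2r$. Define
$$B_i=\sum_{(U,V,a)\in\mathcal L_i:\ U\cup\{i\}\text{ good}}a\,s^{|U|}.$$

Consider a leaf in this sum. Its event has probability $s^{|U|}(1-s)^{|V|}\ge s^{|U|}/2$. Conditionally on that event, $Y\setminus\{i\}$ and $Y\cup\{i\}$ are within total variation distance $ts=\eta/8$ of the unconditioned sets $Y\cup U$ and $Y\cup U\cup\{i\}$, respectively. Neither $U$ nor $U\cup\{i\}$ is bad. Hence the event $E_i$ of Proposition 4.2 has conditional probability at least
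$$1-\big(\mathbb P(f(Y)>\lambda)+\tfrac\eta4\big)-\big(\mathbb P(f(Y)<-\lambda)+\tfrac\eta4\big)\ge\tfrac\eta2.$$
Since $D_if\ge D_ig$, we get $\mathbb E[D_if\,\mathbf 1_{E_i}]\ge\eta B_i/4$. By (3),
$$\sum_iB_i^2\le\frac{32\lambda^2}{s\eta^2}. \tag{6}$$

**Step 3: variance after truncation.** Expand $g(Z)=\sum_Tc_T\mathbf 1\{T\subseteq Z\}$. Let $G$ be the same sum restricted to good $T$. Then $G=g$ on good sets.

In (5), expand
$$\mathbf 1\{V\cap Z=\emptyset\}=\sum_{W\subseteq V}(-1)^{|W|}\mathbf 1\{W\subseteq Z\}.$$
The derivative $D_iG$ retains exactly the terms for which $U\cup W\cup\{i\}$ is good, and for these $U\cup\{i\}$ is good. By the triangle inequality in $L^2$ of the law of $Z$,
$$\|D_iG\|_2\le\sum_{(U,V,a):\ U\cup\{i\}\text{ good}}a\,q^{|U|/2}(1+\sqrt q)^{2r}\le2B_i.$$
The Efron–Stein inequality and (6) now give
$$\mathrm{Var}\,G(Z)\le q\sum_i\|D_iG\|_2^2\le\frac{128\,q\lambda^2}{s\eta^2}\le C\eta^2\lambda^2.$$
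Hence $|G(Z)-G(Z')|\le\lambda/3$ except with probability $C\eta^2$. This also holds if $\lambda=0$, since the variance then vanishes. Combine this with (4) for $Z$ and $Z'$, and with Lemma 4.1 for $x'$. ∎

## Appendix C. Proof of Theorem 4.3

Set
$$\ell=\log(K/\eta),\qquad s=1/\ell,\qquad p=1/\ell^2,\qquad R=C_1\ell^7/\eta^4.$$
A small absolute constant $c_1$ is fixed in Step 2, and $C_1$ is then taken large. We prove $\mathrm{NS}_\delta(F)\le C\eta$ for $\delta\le c\eta^5/\max(r,R)^2$. Taking $\eta$ to be a small multiple of $\varepsilon$ then gives the theorem.

A unit with $n_k<R$ has decision-tree depth less than $R$. Move all such units into $g=\sum_jg_j$. From now on, $k$ ranges over units with $n_k\ge R$. Put $b_k=\sqrt{sn_k}\ge\ell$, and expand
$$\phi_k(L)=\phi_k(0)+\sum_{m=1}^{n_k}a_{km}\mathbf 1\{L\ge m\},\qquad a_{km}\ge0.$$

Draw $z$ uniformly and $x\sim\nu_{z,p}$. Obtain $x'$ by resampling each coordinate of $x$ from $\nu_{z,p}$ with probability $\theta$, where $2\theta p(1-p)=\delta$. Then $(x,x')$ has the law in the definition of $\mathrm{NS}_\delta$, and $\theta\le\delta\ell^2\le\eta^6$.

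**Step 1: active thresholds.** By Hoeffding's inequality, except with probability $\eta$,
$$|L_k(z)-n_k/2|\le\sqrt{n_k\ell}\quad\text{for all }k.$$
Fix such a $z$ and put $\lambda=\lambda_s(z)$. Probabilities in the rest of Steps 1–4 are conditional on $z$.

The mean of $L_k$ differs from $L_k(z)$ by at most $2b_k$ under $\nu_{z,s}$, and by at most $b_k$ under $\nu_{z,p}$. Its variance under $\nu_{z,p}$ is at most $b_k^2/\ell$. By Bernstein's inequality, except with probability $4\eta$,
$$|L_k(x)-L_k(z)|\le3b_k\quad\text{and}\quad|L_k(x')-L_k(z)|\le3b_k\quad\text{for all }k. \tag{7}$$
Call $m$ *active* for $k$ if $|m-L_k(z)|\le4b_k$, and put $\alpha_k=\sum_{m\text{ active}}a_{km}$. Under (7), every inactive indicator takes the same value at $x$ and $x'$.

**Step 2: slow units have small norm.** In this step $y\sim\nu_{z,s}$. Define the monotone functions
$$u^+=\mathbf 1\{f>\lambda\},\qquad u^-=\mathbf 1\{f\ge-\lambda\}.$$
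They satisfy $\mathbb Eu^--\mathbb Eu^+\ge\eta$. Put $I_i=\mathbb ED_i(u^++u^-)\in[0,2]$. By (F1),
$$\sum_iI_i^2\le2/s. \tag{8}$$
So $J=\{i:I_i>\eta/8\}$ has size at most $128\ell/\eta^2\le R/4$.

Call unit $k$ *slow* if $\sum_{j\in S_k}I_j\le c_1\eta b_k$, and *fast* otherwise. We claim that
$$\sum_{i\notin J}\Big(\sum_{k\text{ slow}:\ i\in S_k}\frac{\alpha_k}{\sqrt{n_k}}\Big)^2\le\frac{C\lambda^2}{\eta^2}. \tag{9}$$

Fix a slow $k$, an active $m$ and $i\in S_k\setminus J$. Let $L'=L_k(y)-y_i$. Its variance lies between $b_k^2/2$ and $b_k^2$, and $m-1$ is within $7b_k$ of its mean. Since $b_k$ is large, (F3) gives
$$\mathbb P(L'=m-1)\ge c/b_k,\qquad\mathbb E(L'-m+1)_+\ge cb_k,\qquad\mathbb E(m-1-L')_+\ge cb_k. \tag{10}$$

Let $u$ be $u^+$ or $u^-$, and let $b\in\{0,1\}$. We have $D_ju\ge0$ and $\mathbb P(y_i=b)\ge s$, so $\mathbb ED_ju(y^{i\to b})\le I_j/s$ for $j\ne i$. By (F1),
$$\mathrm{Cov}\big(u(y^{i\to b}),L'\big)\le\sum_{j\in S_k}I_j\le c_1\eta b_k.$$
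By (F2), the conditional mean of $u(y^{i\to b})$ given $L'$ is nondecreasing. Lemma A.1 and (10) show that conditioning on $L'=m-1$ changes this mean by at most $Cc_1\eta$. Choose $c_1$ so that this is at most $\eta/8$.

Since $i\notin J$, also $|\mathbb Eu(y^{i\to b})-\mathbb Eu|\le\eta/8$. Therefore
$$\mathbb P(E_i\mid L'=m-1)\ge\mathbb E\big[u^-(y^{i\to0})-u^+(y^{i\to1})\mid L'=m-1\big]\ge\eta/2.$$
The threshold $(k,m)$ contributes $a_{km}\mathbf 1\{L'=m-1\}$ to $D_if$, and all contributions to $D_if$ are nonnegative. Thus
$$\mathbb E[D_if\,\mathbf 1_{E_i}]\ge c\eta\sum_{k\text{ slow}:\ i\in S_k}\frac{\alpha_k}{\sqrt{sn_k}}.$$
Now (3) gives (9).

**Step 3: the noise of the slow units.** Let
$$G=\sum_{k\text{ slow}}\ \sum_{m\text{ active}}a_{km}\mathbf 1\{L_k\ge m\}.$$
Let $x''$ agree with $x$ on $J$ and with $x'$ elsewhere. Then $\mathbb P(x''\ne x')\le\delta|J|\le\eta$.

Condition on $x_J$, and use the orthonormal Fourier expansion for $\nu_{z,p}$ on the other coordinates. For $0<v<1$, let $x^{(v)}$ be obtained by resampling each of these coordinates with probability $v$. Define
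$$Q_v(h)=\mathbb E[h(x)h(x^{(v)})]=\sum_S(1-v)^{|S|}\hat h(S)^2.$$
Then $\sqrt{Q_v}$ is a norm, and
$$\mathbb E(G(x)-G(x''))^2=2\sum_S\big(1-(1-\theta)^{|S|}\big)\hat G(S)^2=2p(1-p)\int_0^\theta\sum_{i\notin J}Q_v(D_iG)\,dv. \tag{11}$$

For $i\in S_k\setminus J$, the function $h=D_i\mathbf 1\{L_k\ge m\}$ indicates that a sum of $n'\ge n_k/2$ free bits takes one specified value. By (F3), $\mathbb P(h(x)=1)\le C/\sqrt{pn_k}$.

The number $N$ of these bits that are resampled is $\mathrm{Bin}(n',v)$, independently of $x$. Given $x$ and the resampled set, (F3) bounds the probability of $h(x^{(v)})=1$ by $C/\sqrt{p(1+N)}$. Since $\mathbb E(1+N)^{-1}\le1/(n'v)$,
$$Q_v(h)\le\frac{C}{p\,n_k\sqrt v}.$$
Apply the triangle inequality for $\sqrt{Q_v}$ in (11), and then (9). This gives
$$\mathbb E(G(x)-G(x''))^2\le C\sqrt\theta\,\lambda^2/\eta^2\le C\eta\lambda^2.$$
Let $f_{\rm slow}$ be the sum of the slow units. By Chebyshev's inequality and (7), except with probability $C\eta$,
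$$|f_{\rm slow}(x)-f_{\rm slow}(x')|\le\lambda/3. \tag{12}$$

**Step 4: one shift dominates the fast units.** Construct $x^+\ge x$, independently across coordinates, with $\mathbb P(x_i^+>x_i)=\eta pI_i$. This is possible because $\eta pI_i\le p\le\mathbb P(x_i=0)$.

By (8), the density of the law of $x^+$ with respect to that of $x$ has second moment
$$\prod_i\Big(1+\frac{(\eta pI_i)^2}{p(1-p)}\Big)\le e^{4\eta^2/\ell}.$$
The total variation distance is therefore at most $\eta$. As $F$ is monotone,
$$\mathbb P\big(F(x)=0,\ F(x^+)=1\big)=\mathbb EF(x^+)-\mathbb EF(x)\le\eta. \tag{13}$$

For a fast unit, $L_k(x^+)-L_k(x)$ is a sum of independent bits with mean
$$\mu_k\ge c_1\eta^2\ell^{-5/2}\sqrt{n_k}.$$
Our choices of $R$ and $\delta$ ensure $\mu_k\ge8\ell$ and $\mu_k^2\ge16\delta n_k\ell$. By Chernoff's bound, this sum is at least $\mu_k/2$ except with probability $e^{-\ell}$.

The difference $L_k(x')-L_k(x)$ is a sum of independent centered variables in $[-1,1]$, with total variance $\delta n_k$. By Bernstein's inequality, it is at most $\mu_k/2$ except with probability $e^{-\ell}$. Let $f_{\rm fast}$ be the sum of the fast units. A union bound gives, except with probability $2\eta$,
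$$f_{\rm fast}(x')\le f_{\rm fast}(x^+). \tag{14}$$

**Step 5: conclusion.** Now average over $z$. By Lemma 4.1 and Proposition B.1, except with probability $C\eta$, we have (12), (14) and
$$\lambda\le|f(x')|,\qquad|g(x)-g(x')|\le|f(x')|/3.$$
Suppose these hold and $F(x)=0$, $F(x')=1$. Since $g$ and $f_{\rm slow}$ are monotone,
$$f(x')\le g(x)+f_{\rm slow}(x)+f_{\rm fast}(x^+)+\tfrac23f(x')\le f(x^+)+\tfrac23f(x').$$
Hence $F(x^+)=1$. By (13), $\mathbb P(F(x)=0,F(x')=1)\le C\eta$. The pair $(x,x')$ is exchangeable, so $\mathrm{NS}_\delta(F)\le C\eta$. ∎

## Appendix D. Proof of Theorem 4.5

Merge units with equal $w_k$. We may assume that each $\phi_k$ is a step function with finitely many jumps. Indeed, replace $\phi_k(u)$ by $\phi_k(\lfloor j\bar u\rfloor/j)$, where $\bar u$ is $u$ clipped to $[-j,j]$. For almost every $x$, the resulting preactivations are eventually at most $f(x)$ and converge to it as $j\to\infty$. So the classifiers converge almost everywhere.

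Let $a_{km}\ge0$ be the jump of $\phi_k$ at $m$. Keep $\ell=\log(K/\eta)$, $s=1/\ell$ and $p=1/\ell^2$. Assume $\delta\le c\eta^6/\ell^3$, and put $\theta=\delta/p\le\eta^6$. Write
$$x=\sqrt{1-p}\,z+\sqrt p\,\zeta,\qquad x'=\sqrt{1-p}\,z+\sqrt p\,\zeta',\qquad y=\sqrt{1-s}\,z+\sqrt s\,\xi.$$
Here $z$, $\xi$ and the pair $(\zeta,\zeta')$ are independent, all four vectors are standard Gaussian, and $\zeta,\zeta'$ have correlation $1-\theta$. Then $x,x'$ have correlation $1-\delta$.

**Active thresholds.** Except with probability $\eta$, we have $|\langle w_k,z\rangle|\le2\sqrt\ell$ for all $k$. Fix such a $z$ and put $\lambda=\lambda_s(z)$. Except with probability $C\eta$, all of $\langle w_k,x-z\rangle$ and $\langle w_k,x'-z\rangle$ are at most $3\sqrt s$ in absolute value.

Call $m$ active if $|m-\langle w_k,z\rangle|\le4\sqrt s$, and put $\alpha_k=\sum_{m\text{ active}}a_{km}$. An active hyperplane $\langle w_k,y\rangle=m$ has the form $\langle w_k,\xi\rangle=\tilde m$ with $|\tilde m|\le6$.

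**Slow units.** Define $u^\pm$ as in Appendix C, and set
$$\chi=\mathbb E[(u^++u^-)(y)\,\xi].$$
Bessel's inequality gives $\|\chi\|\le1$. By (2), $f$ is nondecreasing in each direction $w_k$. So the conditional means of $u^\pm(y)$ given $\langle w_k,\xi\rangle$ are nondecreasing. Their covariances with $\langle w_k,\xi\rangle$ are nonnegative and add up to $\langle\chi,w_k\rangle$. In particular, $\langle\chi,w_k\rangle\ge0$.

Call $k$ slow if $\langle\chi,w_k\rangle\le c_1\eta$. For a slow $k$ and an active $m$, apply Lemma A.1 and take one-sided limits at $\tilde m$. If $c_1$ is small, then conditionally on lying on the hyperplane, both one-sided values of $f$ belong to $[-\lambda,\lambda]$ with probability at least $\eta/2$.

The clipped function $\tilde f$ is piecewise constant, with jumps on finitely many distinct hyperplanes. Gaussian integration by parts gives
$$\mathbb E[\tilde f(y)\,\xi]=\sum_{k,m}\beta_{km}w_k.$$
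Here $\beta_{km}\ge0$ is the standard normal density at $\tilde m$, multiplied by the conditional mean jump of $\tilde f$ across that hyperplane. For slow $k$ and active $m$, we have $\beta_{km}\ge c\eta a_{km}$. The left side has norm at most $\lambda$, and all $\langle w_k,w_l\rangle$ are nonnegative. Hence
$$\Big\|\sum_{k\text{ slow}}\alpha_kw_k\Big\|\le C\lambda/\eta. \tag{15}$$

Let $h,h'$ be threshold indicators in the directions $w_k,w_l$, and put $\rho=\langle w_k,w_l\rangle$. The derivative of a bivariate normal orthant probability with respect to the correlation $v$ is the bivariate density, which is at most $1/(2\pi\sqrt{1-v^2})$. Therefore
$$\mathbb E\big[(h(x)-h(x'))(h'(x)-h'(x'))\big]\le\frac1\pi\int_{(1-\theta)\rho}^{\rho}\frac{dv}{\sqrt{1-v^2}}\le\rho\sqrt\theta.$$
Sum this over pairs of active thresholds of slow units, with weights $a_{km}a_{lm'}$. By (15), their total change has second moment at most $C\sqrt\theta\,\lambda^2/\eta^2\le C\eta\lambda^2$. So (12) holds except with probability $C\eta$.

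**Fast units.** Put $x^+=x+\eta\sqrt p\,\chi$. This shift does not decrease any unit, and it changes the conditional law of $x$ by at most $\eta$ in total variation. So (13) holds.

For a fast $k$, we have $\langle w_k,x^+-x\rangle\ge c_1\eta^2/\ell$. On the other hand, $\langle w_k,x'-x\rangle\sim N(0,2\delta)$ is at most $2\sqrt{\delta\ell}\le c_1\eta^2/\ell$ except with probability $e^{-\ell}$. So (14) holds except with probability $\eta$.

Step 5 of Appendix C, with $g=0$, gives $\mathrm{NS}_\delta(F)\le C\eta$. Take $\eta$ to be a small multiple of $\varepsilon$. ∎

## Appendix E. Proofs of the Corollaries

**Proof of Corollary 4.4.** Put $\ell=\log(M/\varepsilon)$ and $\pi_0=(C\ell)^{-d}$. Leave each variable free with probability $\pi_0$, and fix the others uniformly. By Håstad's switching lemma [O'Donnell, 2014, Section 4.5], a circuit of depth $d$ and size at most $M$ then has decision-tree depth at most $C\ell$, except with probability $\varepsilon/(2M)$.

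So, except with probability $\varepsilon/2$, the restricted circuit has the form (1) with $K\le M$ and $r\le C\ell$. Flipping each free variable with probability $\delta/\pi_0$ produces noise of rate $\delta$ on the original input. Apply Theorem 4.3 to the restriction, with accuracy $\varepsilon/2$. ∎

**Proof of Corollary 5.1.** Let $W_j$ be the squared norm of the degree-$j$ Fourier or Hermite component of $F$. Put $\rho=1-2\delta$ on the cube and $\rho=1-\delta$ in Gaussian space. Then
$$\mathrm{NS}_\delta(F)=2\sum_j(1-\rho^j)W_j\ge\sum_{j\ge1/\delta}W_j.$$
Apply Theorem 4.3 or 4.5 with accuracy $c\varepsilon^2$. Every $F$ in the class is then within squared $L^2$ distance $c\varepsilon^2$ of a polynomial of degree at most $D=\lceil1/\delta\rceil$. For any class with this property, $L^1$ polynomial regression attains error $\mathrm{opt}+\varepsilon$ with high probability in time $\mathrm{poly}(n^D,1/\varepsilon)$ [Kalai et al., 2008]. ∎
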